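\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\J}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\FF}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\sH}{\mathsf H}
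\newcommand{\se}{\mathsf e}
\newcommand{\bd}{\mathbf d}
\newcommand{\bX}{\mathbf X}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lla}{\langle\!\langle}
\newcommand{\rra}{\rangle\!\rangle}
\allowdisplaybreaks

\title{On the Sharp Convergence Rate of $N$-Player Stackelberg Games with Hidden Information Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Stackelberg games in which $N$ followers observe the leader with private random delays and also watch one another. The followers control bounded drifts, with quadratic effort costs and smooth Lasry--Lions monotone couplings. The delay acts only on information, and the population enters the leader's cost but not the leader's dynamics. The mean field limit depends on the delay $\Delta$ only through its essential infimum $a$. We show that the speed of convergence is governed by the root $h_N$ of
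\[
\EE\big[(a+h_N-\Delta)^+\big]=N^{-1/2}.
\]
Closed-loop $O(N^{-1/2})$-Nash equilibria of the followers exist, and in all of them the mean square distance from the controls to the mean field feedback is $O(h_N)$. If $\Delta$ is not constant and the mean field feedback has a nonzero martingale part, this distance is of exact order $h_N$, and the empirical measure converges no faster than $h_N^{3/2}$. No regularity of the delay law is required. Uniform delays give $h_N\asymp N^{-1/4}$, and $h_N$ can tend to zero arbitrarily slowly. We also obtain an explicit rate for the leader's optimistic and pessimistic values. When $\PP(\Delta\le a+h)\asymp h^q$ with $q>1$, that rate is $N^{-1/(2q+2)}$, and an example shows that it cannot be improved.

\medskip
\noindent\textbf{Keywords:} $N$-player Stackelberg games; Mean field limit; Hidden delay; Closed-loop equilibrium; Information aggregation; Lower bounds

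\noindent\textbf{Mathematics Subject Classification (2020):} 91A65; 91A16; 91A15; 91A27
\end{abstract}

\section{Introduction}

Mean field games \cite{HMC,LL} replace a game with many symmetric players by one control problem and a fixed point condition. For closed-loop equilibria, this replacement has been justified through the master equation \cite{CDLL} and by compactness \cite{Lacker,LackerLeFlem}. In the Stackelberg version, a leader first commits to a policy and the followers then play an equilibrium. Convergence of the leader's problem was proved by Djete \cite{Djete} and, for a leader who discloses private information publicly, by Bergault, Cardaliaguet and Rainer \cite{BCR}.

Bensoussan, Chau and Yam \cite{BCY} introduced Stackelberg games in which each follower hears from the leader after a random delay, hidden from all other players. Bensoussan, Huang, Wang and Yam \cite{BHWY} recently made this theory quantitative for general coefficients. Under solvability hypotheses on the limit, they show that its solution is an approximate equilibrium with error $O(N^{-2(p-2)/(n(3p-4))})$, in dimension $n>4$ and with $p>4$ moments. They also recall the expectation of \cite{BCY} that convergence in such games should be slower than $N^{-1/2}$. Since their estimates are upper bounds, two questions remain. Do hidden delays really slow down convergence? If they do, which feature of the delay law sets the rate?

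The answers depend on what the followers can see. In \cite{BHWY}, a follower in the $N$-player game is given the filtration of the \emph{limiting} flow of measures. This flow is a noiseless signal. In the model considered here, it lets the slowest follower act exactly as the fastest one (Proposition~\ref{prop:limit}). A member of a finite population has no such signal. He sees the noisy motion of the others, and he does not know which of them are well informed. This article studies the game with these actual observations.

We work with followers who control bounded drifts at quadratic cost, under smooth Lasry--Lions monotone couplings that need not be convex in the state. The leader may control both drift and diffusion, and the population enters only the leader's cost. Unlike in \cite{BCY,BHWY}, a follower's delay determines his information but does not otherwise enter his coefficients; Remark~\ref{rem:payoff} explains this restriction. The delay law $\pi$ is an arbitrary probability on $[a,b]$, where $a$ is the left end of its support. Put
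\begin{equation}\label{eq:hN}
F(h):=\pi([a,a+h]),\qquad\text{and define $h_N>0$ by}\qquad\int_0^{h_N}F(r)\,dr=N^{-1/2}.
\end{equation}

Our main result is that $h_N$ is the effective information lag of the finite population. Closed-loop $O(N^{-1/2})$-Nash equilibria exist (Theorem~\ref{thm:exist}). For every one of them, symmetric or not, the controls $\alpha^j$ and the mean field feedback $\alpha^*$ satisfy
\[
c\,h_N\le\frac1N\sum_{j=1}^NE\int_0^T|\alpha^j_t-\alpha^*_t(X^j_t)|^2dt\le C\,h_N .
\]
The upper bound is uniform in $\pi$ and in the leader's policy (Theorem~\ref{thm:upper}). The lower bound holds for large $N$, provided that $\pi$ is not a point mass and $\alpha^*$ has a nonzero martingale part (Theorem~\ref{thm:lower}). Under the same two conditions, the empirical measure stays at mean distance at least $ch_N^{3/2}$ from its limit, even against one smooth test function. For uniform delays this is $N^{-3/8}$, and for suitable $\pi$ it is arbitrarily slow. So the slowdown anticipated in \cite{BCY} does occur in this game.

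The empirical measure and the leader's value converge at least at an explicit rate $\rho_N$ (Theorems~\ref{thm:pop} and \ref{thm:leader}). If $F(h)\asymp h^q$ near zero, the orders are as follows.
\[
\begin{array}{c|ccc}
 & 0\le q<1 & q=1 & q>1\\ \hline
h_N & N^{-1/(2q+2)} & N^{-1/4} & N^{-1/(2q+2)}\\
\rho_N & N^{-1/4} & N^{-1/4}\log N & N^{-1/(2q+2)}
\end{array}
\]
For $q>1$, the rate for the leader's value is attained in an example.

In the convergence results of \cite{BCR,CDLL,Djete,Lacker,LackerLeFlem}, no small player knows more about the common noise than another. Shmaya and Ziliotto \cite{SZ} allow private signals in the limiting game, but their players do not learn from the population. Learning from the actions of others is a classical subject in economics. Vives \cite{Vives} found slow learning of a fixed Gaussian parameter, and Dasaratha, Golub and Hak \cite{DGH} study a moving state in discrete time. The tension between revealing information and profiting from it goes back to Grossman and Stiglitz \cite{GS}. We know of no earlier result that derives a convergence rate from the law of the delays and proves it sharp.

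The proofs rest on a balance that explains \eqref{eq:hN}. In equilibrium, private information is worth at most $O(N^{-1/2})$ per follower, because using it reveals it. If the public lags a time $h$ behind the fastest followers, then a follower with delay $\Delta$ holds information worth about $(a+h-\Delta)^+$. To control closed-loop deviations, we give a quantitative form of Lacker's reweighted empirical measure \cite{Lacker}; the underlying principle that few players can be influential appears in \cite{FLP}. The upper bound then follows with the monotonicity argument of \cite{LL}. For the lower bound, we show that hiding the delays reduces the entropy transmitted by the fast followers by the factor $F(h)$.

Section~\ref{sec:form} formulates the games. Section~\ref{sec:est} contains the assumptions and estimates for control problems in a frozen environment. Section~\ref{sec:conv} proves the bounds for the followers, and Section~\ref{sec:stack} treats existence and the leader. Section~\ref{sec:concl} lists open questions. Technical proofs are collected in the appendices.

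\section{Preliminaries and Problem Formulation}\label{sec:form}

\subsection{Function spaces and conditioning}

The followers' states lie in $\R^n$. Set $k:=\lfloor n/2\rfloor+5$ and $\cL:=\frac12\sum_i\partial_{x_i}^2$, and write $\la\mu,\phi\ra=\int\phi\,d\mu$. With derivatives taken in the weak sense, let
\[
\|\phi\|_j:=|\phi(0)|+\sum_{i=1}^j\|\nabla^i\phi\|_\infty,\qquad
\bd(\mu,\nu):=\sup_{\|\phi\|_k\le1}\la\mu-\nu,\phi\ra .
\]
The metric $\bd$ is bounded by the Wasserstein distance $W_1$. Let $\varpi(x):=(1+|x|)^{n+2}$, and let $\sH$ be the Hilbert space with norm $\|\phi\|_\sH^2:=\sum_{i=0}^{k-2}\int|\nabla^i\phi|^2\varpi^{-2}dx$. The space $C_c^\infty$ is dense in $\sH$. Direct integration and Sobolev's inequality on unit balls give
\begin{equation}\label{eq:sob}
\|\phi\|_\sH\le C\|\phi\|_{k-2},\qquad|\phi(x)|+|\nabla\phi(x)|+|\nabla^2\phi(x)|\le C\varpi(x)\|\phi\|_\sH .
\end{equation}

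We write $Y_{\le t}$ for the path of $Y$ stopped at $t$, and $\mathcal E$ for the stochastic exponential. Each filtration below has the form $\cH_t=\sigma(Y_t)$, for a measurable process $Y$ with values in a Polish space. We compute $E[\,\cdot\,|\cH_t]$ with regular conditional probabilities that are Borel in $(t,Y_t)$. Conditioning a random field then preserves bounds on $\|\cdot\|_j$ and commutes with derivatives in $x$.

\subsection{Problem formulation}

\subsubsection{$N$-player Stackelberg game}

Fix $T>a\ge0$. On the canonical space $(\Omega,\PP)$, with expectation $\EE$, take the following independent objects:
\begin{enumerate}
\item[(i)] the leader's Brownian motion $W^0$ in $\R^{d_0}$, with filtration $(\F^0_t)$;
\item[(ii)] initial states $\xi^j\sim\mu_0$ and Brownian motions $B^j$ in $\R^n$, for $1\le j\le N$;
\item[(iii)] delays $\Delta_j\sim\pi$, for $1\le j\le N$.
\end{enumerate}
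Put $X^j:=\xi^j+B^j$, $\bX:=(X^1,\dots,X^N)$ and $\mu^N_t:=\frac1N\sum_j\delta_{X^j_t}$. The process $B^0_t:=W^0_{(t-a)^+}$ is the leader's noise as seen with the shortest possible delay.

The leader announces a policy $v_0$ from a set $\mathcal U_0$ of $(\F^0_t)$-progressive processes. It determines an $(\F^0_t)$-progressive state $x_0$ in $\R^{n_0}$, for instance through
\[
dx_0=b_0(t,x_0,v_0)\,dt+\sigma_0(t,x_0,v_0)\,dW^0 .
\]
The information of follower $j$, and a filtration $\FF$ that contains the information of all followers, are
\[
\G^j_t:=\sigma\big(\Delta_j,\bX_{\le t},W^0_{\le(t-\Delta_j)^+}\big),\qquad
\F_t:=\sigma\big(\Delta_1,\dots,\Delta_N,\bX_{\le t},B^0_{\le t}\big).
\]
A \emph{strategy} of follower $j$ is a Borel function $\alpha^j_t$ of $t$ and of the data generating $\G^j_t$, with $|\alpha^j_t|\le R$. A profile $\ba=(\alpha^1,\dots,\alpha^N)$ defines the probability
\[
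P^{\ba}:=\prod_jZ^j_T\cdot\PP,\qquad Z^j:=\mathcal E\Big(\int\alpha^j\cdot dB^j\Big).
\]
By Girsanov's theorem, under $P^{\ba}$ we have
\[
dX^j_t=\alpha^j_t\,dt+dW^j_t,
\]
where the $W^j$ are independent Brownian motions for the filtration $\F_t\vee\sigma(W^0)$. The law of $(W^0,(\xi^j,\Delta_j)_j)$ is unchanged. Since $\prod_jZ^j_t$ is $\F_t$-measurable,
\begin{equation}\label{eq:immersion}
\text{the increments of $W^0$ after $(t-a)^+$ are independent of $\F_t$ under $P^{\ba}$.}
\end{equation}
The costs of follower $j$ and of the leader are
\begin{align*}
J^j(\ba)&:=E^{\ba}\Big[\int_0^T\Big(\tfrac12|\alpha^j_t|^2+f(X^j_t,\mu^N_t,x_0(t))\Big)dt+g(X^j_T,\mu^N_T,x_0(T))\Big],\\
J^{0,N}(v_0,\ba)&:=E^{\ba}\Big[\int_0^Tf_0(x_0(t),\mu^N_t,v_0(t))\,dt+g_0(x_0(T),\mu^N_T)\Big].
\end{align*}

\begin{definition}
Given $v_0$, a profile $\ba$ is an $\varepsilon$-Nash equilibrium if $J^j(\ba)\le J^j(\gamma,\ba^{-j})+\varepsilon$ for every $j$ and every strategy $\gamma$ of follower $j$. We fix $\kappa>0$ and denote by $\cN_N(v_0)$ the set of $\kappa N^{-1/2}$-Nash equilibria.
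\end{definition}

Strategies are closed-loop, so the other followers react to a deviation and draw inferences from it. The costs are averaged over the follower's own delay. The set $\cN_N(v_0)$ contains every exact Nash equilibrium, and it is nonempty when $\kappa$ is large enough (Theorem~\ref{thm:exist}).

\begin{problem}[$N$-player Stackelberg game]
Determine the leader's optimistic and pessimistic values
\[
V_N^-:=\inf_{v_0}\inf_{\ba\in\cN_N(v_0)}J^{0,N}(v_0,\ba),\qquad V_N^+:=\inf_{v_0}\sup_{\ba\in\cN_N(v_0)}J^{0,N}(v_0,\ba).
\]
\end{problem}

\subsubsection{Limiting mean field Stackelberg game}

\begin{problem}[Mean field Stackelberg game]\label{prob:limit}
\emph{Step 1.} Given $v_0$, find a flow of measures $z$, adapted to $B^0$, with the following property. A single follower who observes $(X_{\le t},B^0_{\le t})$, and whose cost has $z$ in place of $\mu^N$, has an optimal strategy under which $z_t$ is the conditional law of $X_t$ given $W^0$.

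\emph{Step 2.} Let $J^0(v_0)$ be the leader's cost with $z$ in place of $\mu^N$. Determine $V:=\inf_{v_0}J^0(v_0)$.
\end{problem}

Step 1 gives every follower the delay $a$. Remark~\ref{rem:samelimit} shows that its solution also solves the limiting problem with heterogeneous delays, in the sense of \cite{BHWY}.

\section{Assumptions and Estimates for Frozen Control Problems}\label{sec:est}

The following assumptions are in force throughout.

\begin{assumption}[Followers]\label{ass:f}
The law $\mu_0$ has moments of all orders. The functions $f$ and $g$ are Borel. For $\phi\in\{f,g\}$, all $y\in\R^{n_0}$ and all probabilities $\mu,\nu$ with finite first moment,
\begin{gather*}
\|\phi(\cdot,\mu,y)\|_{k+1}\le L,\qquad\|\phi(\cdot,\mu,y)-\phi(\cdot,\nu,y)\|_k\le L\,\bd(\mu,\nu),\\
\la\mu-\nu,\phi(\cdot,\mu,y)-\phi(\cdot,\nu,y)\ra\ge0 .
\end{gather*}
The control bound satisfies $R\ge R_0$, where $R_0=R_0(n,T,L)$ is given by Lemma~\ref{lem:opt}.
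\end{assumption}

\begin{assumption}[Leader]\label{ass:l}
The functions $f_0,g_0$ are Borel and $L$-Lipschitz in the measure for $\bd$. When the measure is frozen at $\mu_0$, the leader's cost is integrable and its expectation is bounded below on $\mathcal U_0$.
\end{assumption}

For example, $\phi(x,\mu,y)=\Phi_0(x,y)+\Phi_1*\mu(x)$ is allowed if $\Phi_0,\Phi_1$ are bounded with all their derivatives and $\Phi_1$ is positive definite. Except in Subsection~\ref{sec:lower} and Theorem~\ref{thm:leader}(ii), constants $C$ and $O(\cdot)$ depend only on $n,T,L,R,\mu_0,\kappa$. The proofs for this section are in Appendix~\ref{app:A}.

A \emph{feedback} is a measurable random vector field $\beta_t(x)$ whose derivatives in $x$ of orders $0,\dots,k$ have a deterministic bound. For all feedbacks that we use, this bound depends only on $n,T,L$. For fixed $\omega$, consider $dY_r=\beta_r(Y_r)dr+d\widetilde W_r$, with an auxiliary Brownian motion $\widetilde W$. Let $m^{\beta;t,x}_r$ be the law of $Y_r$ when $Y_t=x$, and $m^\beta_r$ its law when $Y_0\sim\mu_0$. These random measures depend on $\beta$ only up to time $r$.

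For $\tau\le T$ and random data $\varphi,\psi$, consider the pathwise equation
\begin{equation}\label{eq:pde}
\partial_tw+\cL w+\beta\cdot\nabla w+\varphi=0,\qquad w_\tau=\psi .
\end{equation}
Its solution is $w_t(x)=\la m_\tau^{\beta;t,x},\psi\ra+\int_t^\tau\la m_r^{\beta;t,x},\varphi_r\ra dr$. Duhamel's formula, the bound $\|\nabla e^{t\cL}\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty$ and Gr\"onwall's inequality give
\begin{equation}\label{eq:wbound}
\|w_t\|_k+\|\partial_tw_t\|_{k-2}\le C\Theta,\qquad\Theta:=\|\psi\|_k+\sup_t\|\varphi_t\|_k .
\end{equation}

\begin{lemma}\label{lem:proj}
Let a random field $w$ satisfy the inequality in \eqref{eq:wbound} for some $\Theta\in L^2$. Let $\HH=(\cH_t)$ be a filtration and $v_t:=E[w_t|\cH_t]$. For $t=t_0\le t_1\le\dots\le t_l\le\tau$ and $h>0$,
\begin{align}
E\Big[\sum_i\|v_{t_{i+1}}-v_{t_i}\|_\sH^2\Big|\cH_t\Big]&\le CE[\Theta^2|\cH_t],\label{eq:qv}\\
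E\Big[\int_t^\tau\|v_r-v_{(r-h)\vee t}\|_\sH^2\,dr\Big|\cH_t\Big]&\le Ch\,E[\Theta^2|\cH_t].\label{eq:lag}
\end{align}
\end{lemma}

An \emph{environment} is a pair $\se=(\mathsf f,\mathsf g)$ of random fields, not necessarily adapted, with $\|\mathsf f_t\|_{k+1}\le L$ and $\|\mathsf g\|_{k+1}\le L$. A random flow $\nu$ defines the environment $\se[\nu]:=\big(f(\cdot,\nu_t,x_0(t)),g(\cdot,\nu_T,x_0(T))\big)$. We write
\[
\lla\nu,\se\rra:=E\Big[\int_0^T\la\nu_t,\mathsf f_t\ra dt+\la\nu_T,\mathsf g\ra\Big].
\]
Let $w^\beta$ solve \eqref{eq:pde} with $\tau=T$, $\varphi=\frac12|\beta|^2+\mathsf f$ and $\psi=\mathsf g$. The cost of $\beta$ in the environment $\se$ is
\[
\J^\se(\beta):=E\la\mu_0,w_0^\beta\ra=\tfrac12E\int_0^T\la m^\beta_t,|\beta_t|^2\ra dt+\lla m^\beta,\se\rra .
\]
We call $\beta$ \emph{optimal for $(\se,\HH)$} if $\beta_t=-\nabla u_t$, where $u_t:=E[w_t^\beta|\cH_t]$. The field $u$ is a mild solution of a stochastic Hamilton--Jacobi equation; compare \cite{BCR,Peng}.

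\begin{lemma}\label{lem:opt}
For every $(\se,\HH)$ there is an optimal feedback $\beta$, with bounds depending only on $n,T,L$. In particular, $|\beta|$ and $|\nabla w^\beta|$ are at most some $R_0(n,T,L)$. For any optimal $\beta$ and any $\HH$-adapted feedback $\beta'$,
\begin{align}
E[w_t^{\beta'}(x)|\cH_t]-u_t(x)&=\tfrac12E\Big[\int_t^T\la m_r^{\beta';t,x},|\beta'_r-\beta_r|^2\ra dr\Big|\cH_t\Big],\label{eq:regretx}\\
\J^\se(\beta')-\J^\se(\beta)&=\tfrac12E\int_0^T\la m_r^{\beta'},|\beta'_r-\beta_r|^2\ra dr.\label{eq:regret}
\end{align}
\end{lemma}

The next lemma measures the effect of an extra lag $h$. The factor $h$ in its second estimate is what makes our rate for the leader sharp when $q>1$.

\begin{lemma}\label{lem:two}
Suppose that $\cH_{(t-h)^+}\subset\cH'_t\subset\cH_t$ for all $t$. Let $\beta$ and $\beta'$ be optimal for $(\se,\HH)$ and $(\se,\HH')$, with costs $U$ and $U'$. Then
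\[
0\le U'-U\le Ch,\qquad\sup_tE\big[\bd(m^\beta_t,m_t^{\beta'})^2\big]\le Ch\,(U'-U).
\]
\end{lemma}

\begin{proposition}\label{prop:limit}
For every $v_0$, Step 1 of Problem~\ref{prob:limit} has a unique solution $z$. The optimal strategy is $\alpha^*_t(X_t)$, where $\alpha^*=-\nabla u^*$ is the optimal feedback for $\se[z]$ and the filtration of $B^0$, and $z=m^{\alpha^*}$. Moreover:
\begin{enumerate}
\item[(i)] for a.e.\ $t$, the field $\alpha^*_t$ is measurable with respect to $\F^z_t:=\sigma(z_{\le t})$, up to null sets;
\item[(ii)] $du^*_t=\dot u_t\,dt+\Upsilon_t\,dB^0_t$ in $\sH$, where $\dot u$ is bounded and $\Upsilon\in L^2([a,T]\times\Omega;\sH^{d_0})$ is adapted to $B^0$.
\end{enumerate}
\end{proposition}

By \eqref{eq:immersion}, under any $P^{\ba}$ the feedback $\alpha^*$ is also optimal for $(\se[z],\HH)$ whenever $\sigma(B^0_{\le t})\subset\cH_t\subset\F_t$.

\begin{remark}\label{rem:samelimit}
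In the limiting game of \cite{BHWY}, a follower with delay $\delta$ observes his own noise and $\F^0_{(t-\delta)^+}\vee\F^z_t$. He knows no more than a follower with delay $a$, and by (i) he can play $\alpha^*$. So $\alpha^*$ is optimal for every delay, and $z$ solves that limiting game for every $\pi$.
\end{remark}

\begin{definition}
The policy $v_0$ is \emph{nondegenerate} if $\Gamma:=\nabla\Upsilon$ is not almost everywhere zero. Equivalently, $t\mapsto\alpha^*_t(x)$ has a nonzero martingale part for some $x$.
\end{definition}

\begin{example}\label{ex}
(a) Let $a=0$, $x_0=W^0$ and $g=\Phi_0+\Phi_1*\mu$ as above, with $\nabla_y\nabla_x\Phi_0\not\equiv0$. If $\Gamma=0$, then $\nabla_x\Phi_0(x,W^0_T)=-\alpha^*_T(x)-\nabla\Phi_1*z_T(x)$ is within $O(h)$ of an $\F^0_{T-h}$-measurable variable, for each $x$. For some $x$, however, its conditional variance has mean of order $h$. So the policy is nondegenerate, whatever $f$ is.

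(b) Let $n=d_0=1$, $T>b$, $x_0(t)=W^0_{t\wedge(T-b)}$, $f=0$ and $g(x,\mu,y)=-x\sin y$. With $\theta:=\sin W^0_{T-b}$, the optimal feedback for any filtration is $E[\theta|\cH_t]$. So the policy is nondegenerate.
\end{example}

\begin{remark}\label{rem:payoff}
In \cite{BCY,BHWY}, the coefficients of follower $j$ contain $x_0(t-\Delta_j)$. Example~\ref{ex}(b) can be written in that form, since $x_0(T-\Delta_j)=x_0(T)$ there. In general, however, delayed payoffs can prevent revelation. Take $\pi=\frac12(\delta_0+\delta_b)$ and the terminal cost $-x\,x_0(T-\Delta_j)$, with $x_0(T)=0$ and $x_0(T-b)$ random. In the limit the fast followers use the zero control, and the slow ones learn nothing from them.
\end{remark}

\section{Convergence of the $N$-Player System}\label{sec:conv}

Fix $v_0$ and a profile $\ba$, and write $P,E$ for $P^{\ba},E^{\ba}$. For a feedback $\beta$, put
\[
D(\beta):=\frac1N\sum_jE\int_0^T|\alpha^j_t-\beta_t(X^j_t)|^2dt .
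\]
Our main quantity is $D(\alpha^*)$. It equals $2/N$ times the relative entropy of $P$ with respect to the law under which all followers use $\alpha^*$. We also set $\bar J:=\frac1N\sum_jJ^j(\ba)$. Since $F$ is nondecreasing and at most one, \eqref{eq:hN} implies that $h_N\to0$ and
\begin{equation}\label{eq:hineq}
h_N\ge h_NF(h_N)\ge N^{-1/2},\qquad\lambda h_NF(\lambda h_N)\le2\lambda N^{-1/2}\quad(0<\lambda\le\tfrac12).
\end{equation}

\subsection{The value of private information}

Let $\gamma^1,\dots,\gamma^N$ be strategies. If follower $j$ alone deviates to $\gamma^j$, the new law has density process $\Lambda^j:=\mathcal E(\int(\gamma^j-\alpha^j)\cdot dW^j)$ with respect to $P$, in the filtration $\F_t\vee\sigma(W^0)$. For a Borel set $I$ of delays, put
\[
\lambda^j_t:=\mathbf 1_{\{\Delta_j\in I\}}\Lambda^j_t,\qquad\nu_t:=\frac1N\sum_j\lambda^j_t\delta_{X^j_t}.
\]

\begin{lemma}\label{lem:avg}
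Let $\ba$ be any profile, let $\HH\subset\FF$, and let $\beta$ be an $\HH$-adapted feedback. Let $w$ solve \eqref{eq:pde} with $\Theta\in L^2$, and let $v_t:=E[w_t|\cH_t]$. With $t_l:=l\tau/N^2$, put
\[
\iota:=\sum_{l=0}^{N^2}\big\|\nu_{t_l}-E[\nu_{t_l}|\cH_{t_l}]\big\|_{L^2(P;\sH^*)},
\]
which vanishes if $\nu$ is $\HH$-adapted. Then, up to an error of at most $C\|\Theta\|_{L^2}(N^{-1/2}+\iota)$,
\begin{equation}\label{eq:avg}
E\Big[\la\nu_\tau,\psi\ra+\int_0^\tau\la\nu_t,\varphi_t\ra dt\Big]\simeq\pi(I)E\la\mu_0,w_0\ra+\frac1N\sum_jE\int_0^\tau\lambda^j_t\big(\gamma^j_t-\beta_t(X^j_t)\big)\cdot\nabla v_t(X^j_t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{eq:sob}, $\nu_t=\pi(I)\mu_0+\int_0^t\ell_rdr+M_t$ in $\sH^*$, where
\begin{align*}
\la\ell_t,\phi\ra&=\frac1N\sum_j\lambda^j_t\,(\cL\phi+\gamma^j_t\cdot\nabla\phi)(X^j_t),\\
\la M_t,\phi\ra&=\la\nu_0-\pi(I)\mu_0,\phi\ra+\frac1N\sum_j\int_0^t\lambda^j_r\big(\nabla\phi+(\gamma^j_r-\alpha^j_r)\phi\big)(X^j_r)\cdot dW^j_r .
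\end{align*}
All moments of $\Lambda^j$ and $X^j$ are bounded uniformly in $j$ and $N$. The pairs $(\xi^j,\Delta_j)$ are independent, and so are the $W^j$. Hence, with norms in $\sH^*$,
\[
E\|M_0\|^2\le\frac CN,\qquad E\|M_t-M_r\|^2\le\frac{C|t-r|}N,\qquad E\|\ell_t\|^2\le C,\qquad E\|\nu_t-\nu_r\|^2\le C|t-r|.
\]
Write $\simeq$ for equality up to the stated error. We have
\[
\la\nu_\tau,v_\tau\ra-\la\nu_0,v_0\ra=\sum_l\la\nu_{t_l},v_{t_{l+1}}-v_{t_l}\ra+\sum_l\int_{t_l}^{t_{l+1}}\la\ell_t,v_{t_{l+1}}\ra dt+\sum_l\la M_{t_{l+1}}-M_{t_l},v_{t_{l+1}}\ra .
\]
Take expectations. In the third sum, $v_{t_{l+1}}$ may be replaced by $v_{t_{l+1}}-v_{t_l}$, because $M$ is an $\FF$-martingale. By Cauchy--Schwarz and \eqref{eq:qv}, this sum is $\simeq0$. By \eqref{eq:qv} again, the second sum is $\simeq E\int_0^\tau\la\ell_t,v_t\ra dt$. In the first sum, replace $\nu_{t_l}$ by $E[\nu_{t_l}|\cH_{t_l}]$, then $v$ by $w$ using the tower property, and then undo the first replacement. This sum is therefore $\simeq\sum_lE\la\nu_{t_l},w_{t_{l+1}}-w_{t_l}\ra\simeq E\int_0^\tau\la\nu_t,\partial_tw_t\ra dt$.

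Each $\nu_t$ is within $C/N+\iota$ of an $\cH_t$-measurable variable in $L^2(P;\sH^*)$. So $E\la\nu_\tau,v_\tau\ra\simeq E\la\nu_\tau,\psi\ra$ and, by \eqref{eq:pde},
\[
E\la\nu_t,\partial_tw_t\ra\simeq-E\la\nu_t,\cL v_t+\beta_t\cdot\nabla v_t+\varphi_t\ra .
\]
Finally, $E\la\nu_0,v_0\ra\simeq\pi(I)E\la\mu_0,w_0\ra$. Collecting the terms gives \eqref{eq:avg}.
\end{proof}

Take $\gamma^j=\alpha^j$ and $I=[a,b]$, so that $\nu=\mu^N$. Let $\beta$ be optimal for $(\se,\HH)$ and take $w=w^\beta$, so that $\nabla v=-\beta$. If $\iota\le N^{-1/2}$, completing the square in \eqref{eq:avg} gives
\begin{equation}\label{eq:verif}
\frac1{2N}\sum_jE\int_0^T|\alpha^j_t|^2dt+\lla\mu^N,\se\rra=\J^\se(\beta)+\tfrac12D(\beta)+O(N^{-1/2}).
\end{equation}

For $r\ge0$, define
\[
\cH^r_t:=\sigma\big(\mu^N_{\le t},B^0_{\le(t-r)^+}\big).
\]
Let $\beta^r$ be optimal for $(\se[\mu^N],\HH^r)$ under $P$, with cost $U(r)$. By \eqref{eq:regret}, $U$ is nondecreasing. For $r\ge T$, the filtration is generated by $\mu^N$ alone, and we write $\bar\HH$, $\bar\beta$ and $\bar U$.

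\begin{proposition}\label{prop:value}
If $\ba\in\cN_N(v_0)$, then for all $r\ge0$,
\[
D(\bar\beta)+|\bar J-\bar U|+F(r)\big(\bar U-U(r)\big)\le CN^{-1/2}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:verif} for $\bar\HH$, we have $\bar J=\bar U+\frac12D(\bar\beta)+O(N^{-1/2})$. Consider the strategies
\[
\gamma^j_t:=\beta^r_t(X^j_t)\,\mathbf 1_{\{\Delta_j\le a+r\}}+\bar\beta_t(X^j_t)\,\mathbf 1_{\{\Delta_j>a+r\}} .
\]
Apply Lemma~\ref{lem:avg} with $\HH=\FF$ and $w=w^\beta$ twice: once with $I=[a,a+r]$ and $\beta=\beta^r$, and once with the complement of $I$ and $\beta=\bar\beta$. The last term of \eqref{eq:avg} vanishes both times. Adding the results gives
\[
\frac1N\sum_jJ^j(\gamma^j,\ba^{-j})=F(r)U(r)+(1-F(r))\bar U+O(N^{-1/2}).
\]
The left side is at least $\bar J-\kappa N^{-1/2}$. Hence $\frac12D(\bar\beta)+F(r)(\bar U-U(r))\le CN^{-1/2}$. Both terms are nonnegative, and the claim follows.
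\end{proof}

\begin{remark}
This is the only use of the equilibrium property in this section, and the deviations observe the population only through $\mu^N$. So the theorems below also hold for the $\kappa N^{-1/2}$-equilibria of the game in which follower $j$ sees $(X^j,\mu^N)$ instead of $\bX$.
\end{remark}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:f}, for every $\pi$, $v_0$, $N$ and $\ba\in\cN_N(v_0)$,
\[
D(\alpha^*)\le Ch_N .
\]
\end{theorem}

\begin{proof}
We have $\cH^r_{(t-h)^+}\subset\cH^{r+h}_t\subset\cH^r_t$. Lemma~\ref{lem:two}, Proposition~\ref{prop:value} and \eqref{eq:hineq} therefore give
\[
\bar U-U(0)=\big(U(h_N)-U(0)\big)+\big(\bar U-U(h_N)\big)\le Ch_N+\frac{CN^{-1/2}}{F(h_N)}\le Ch_N .
\]
Since $\alpha^*$ is $\HH^0$-adapted, it follows that $\bar J\le U(0)+Ch_N\le\J^{\se[\mu^N]}(\alpha^*)+Ch_N$. Let $K:=\frac1{2N}\sum_jE\int_0^T|\alpha^j_t|^2dt$ and $K^*:=\frac12E\int_0^T\la z_t,|\alpha^*_t|^2\ra dt$. The last inequality reads
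\[
K+\lla\mu^N,\se[\mu^N]\rra\le K^*+\lla z,\se[\mu^N]\rra+Ch_N .
\]
On the other hand, \eqref{eq:verif} for $(\se[z],\FF)$ reads
\[
K+\lla\mu^N,\se[z]\rra=K^*+\lla z,\se[z]\rra+\tfrac12D(\alpha^*)+O(N^{-1/2}).
\]
Subtracting gives $\frac12D(\alpha^*)+\lla\mu^N-z,\se[\mu^N]-\se[z]\rra\le Ch_N$. The second term is nonnegative by monotonicity.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

In this subsection $\pi\ne\delta_a$ and $\ba\in\cN_N(v_0)$. Constants may depend on all the data, including $\pi$ and $v_0$, but not on $N$, $\ba$ or $h$. Let $h>0$ be so small that
\[
1-F(h)\ge c_\pi:=\tfrac12\big(1-\pi(\{a\})\big).
\]
Call follower $j$ \emph{fast} if $\Delta_j\le a+h$, and \emph{slow} otherwise. Put
\[
\K_t:=\sigma(W^0,\bX_{\le t}),\qquad\cO_t:=\sigma\big(\bX_{\le t},B^0_{\le(t-h)^+}\big).
\]
Under $P$, let $p^j_t$ be the conditional probability, given $\K_t$, that $j$ is fast. Let $\alpha^{j,\rm f}_t$ and $\alpha^{j,\rm s}_t$ be the conditional means of $\alpha^j_t$ given $\K_t$ and given that $j$ is fast or slow, respectively.

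These quantities are explicit. Define
\[
A^{j,\rm f}_t:=\EE[Z^j_t\mathbf 1_{\{j\text{ fast}\}}|\K_t],\qquad A^{j,\rm s}_t:=\EE[Z^j_t\mathbf 1_{\{j\text{ slow}\}}|\K_t],\qquad A^j:=A^{j,\rm f}+A^{j,\rm s}.
\]
The variable $Z^j_t$ involves no delay other than $\Delta_j$, so these conditional expectations are integrals over $\Delta_j$. Hence $P$ has density $\prod_jA^j_t$ on $\K_t$, and $p^j=A^{j,\rm f}/A^j$. By Bayes' formula and the stochastic Fubini theorem, $dA^{j,\rm f}=A^{j,\rm f}\alpha^{j,\rm f}\cdot dB^j$, and likewise for $\rm s$. The variables $A^{j,\rm s}_t$ and $\alpha^{j,\rm s}_t$ involve only delays above $a+h$, so they are $\cO_t$-measurable. It\^o's formula gives
\begin{equation}\label{eq:p}
dp^j_t=(1-p^j_t)\,\sigma^j_t\cdot dI^j_t,\qquad p^j_0=F(h),\qquad\sigma^j:=p^j(\alpha^{j,\rm f}-\alpha^{j,\rm s}).
\end{equation}
Here $I^j:=B^j-\int(p^j\alpha^{j,\rm f}+(1-p^j)\alpha^{j,\rm s})dt$ are independent $(\K_t)$-Brownian motions under $P$. Since $|\sigma^j|\le2R$, \eqref{eq:p} implies
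\begin{equation}\label{eq:pinv}
E\big[(1-p^j_t)^{-1}\big]\le C .
\end{equation}

The next lemma says that the population reveals almost nothing about the last $h$ units of the leader's noise when $hF(h)\sqrt N$ is small.

\begin{lemma}\label{lem:hidden}
For each $t\in[h,T]$ there is a probability $\widetilde P_t$ on $\K_t$, with an $\cO_t$-measurable density with respect to $\PP$, such that
\[
\int_h^T\big\|P|_{\K_t}-\widetilde P_t\big\|_{\rm TV}^2\,dt\le C\,hF(h)\sqrt N .
\]
\end{lemma}

\begin{proof}
Write $F=F(h)$ and $s^j_t:=E[|\alpha^j_t-\bar\beta_t(X^j_t)|^2|\K_t]$. Since $\bar\beta_t(X^j_t)$ is $\K_t$-measurable, $s^j_t$ dominates the conditional variance of $\alpha^j_t$. Hence
\[
s^j\ge p^j(1-p^j)|\alpha^{j,\rm f}-\alpha^{j,\rm s}|^2,\qquad\text{that is,}\qquad|\sigma^j|^2\le\frac{p^j}{1-p^j}\,s^j .
\]
If $p^j\le(1+c_\pi/2)F$, then $p^j/(1-p^j)\le4F/c_\pi$. Otherwise $p^j-F\ge c_\pi p^j/3$, so that $|\sigma^j|\le2Rp^j\le C(p^j-F)$. In both cases,
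\[
|\sigma^j_t|^2\le CFs^j_t+C(p^j_t-F)^2 .
\]
By \eqref{eq:p}, $E(p^j_t-F)^2\le\int_0^tE|\sigma^j_r|^2dr$. Gr\"onwall's inequality and Proposition~\ref{prop:value} now give
\begin{equation}\label{eq:power}
\sum_jE\int_0^T|\sigma^j_t|^2dt\le CF\,N\,D(\bar\beta)\le CF\sqrt N .
\end{equation}
Define $\widetilde P_t$ by
\[
\frac{d\widetilde P_t}{dP}:=\prod_j\frac{1-p^j_t}{1-p^j_{t-h}}=\mathcal E\Big(-\sum_j\int_{t-h}^{\,\cdot}\sigma^j\cdot dI^j\Big)_t .
\]
Its density with respect to $\PP$ is $\prod_jA^j_{t-h}A^{j,\rm s}_t/A^{j,\rm s}_{t-h}$, which is $\cO_t$-measurable. The relative entropy of $P|_{\K_t}$ with respect to $\widetilde P_t$ is $\frac12\sum_jE\int_{t-h}^t|\sigma^j_r|^2dr$. Apply Pinsker's inequality, integrate in $t$, and use \eqref{eq:power}.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:f}, suppose that $\pi\ne\delta_a$ and that $v_0$ is nondegenerate. There are $c>0$, $N_0$ and $\phi\in C_c^\infty$ with $\|\phi\|_k\le1$ such that, for all $N\ge N_0$ and $\ba\in\cN_N(v_0)$,
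\[
\min_jE\int_0^T|\alpha^j_t-\alpha^*_t(X^j_t)|^2dt\ge c\,h_N,\qquad E\int_0^T|\la\mu^N_t-z_t,\phi\ra|\,dt\ge c\,h_N^{3/2}.
\]
In particular, $c\,h_N\le D(\alpha^*)\le C\,h_N$.
\end{theorem}

\begin{proof}
Take $h=\lambda h_N$, with $\lambda\in(0,\frac12]$ to be chosen. Integrals in $t$ run over $[a+h,T]$. The symbol $o(1)$ denotes terms that vanish as $h\to0$, uniformly in $N$, $j$ and $\ba$.

\emph{Step 1: recent noise cannot be tracked.} Let $G$ be a standard Gaussian vector in $\R^{d_0}$, $\Sigma$ a matrix and $y$ a vector. Using an independent copy $G'$ and the triangle inequality for $|\cdot|\wedge1$,
\[
2E[|y+\Sigma G|\wedge1]\ge E[|\Sigma(G-G')|\wedge1]\ge2c_0(|\Sigma|\wedge1).
\]
Now let $Y_t,\Sigma_t$ be $\cO_t$-measurable, and let $G_t$ be a standard Gaussian vector built from the increments of $B^0$ on $[t-h,t]$. Under $\widetilde P_t$, the vector $G_t$ is still standard Gaussian and independent of $\cO_t$. Apply the last inequality under $\widetilde P_t$ and return to $P$. Lemma~\ref{lem:hidden} and \eqref{eq:hineq} give
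\begin{equation}\label{eq:anti}
\int E[|Y_t+\Sigma_tG_t|\wedge1]\,dt\ge c_0\int E[|\Sigma_t|\wedge1]\,dt-C\sqrt\lambda .
\end{equation}
By Proposition~\ref{prop:limit}(ii) and the continuity of translations in $L^2$, for $r\in[t-h,t]$ we can write
\begin{equation}\label{eq:expand}
u^*_r=u^*_{t-h}+\Upsilon_{t-h}(B^0_r-B^0_{t-h})+\sqrt h\,e_{t,r},\qquad\int\sup_rE\|e_{t,r}\|_\sH^2\,dt=o(1).
\end{equation}

\emph{Step 2: the controls.} Let $G_t:=h^{-1/2}(B^0_t-B^0_{t-h})$. By \eqref{eq:expand}, there is an $\cO_t$-measurable $Y_t$ such that
\[
h^{-1/2}\big(\alpha^{j,\rm s}_t-\alpha^*_t(X^j_t)\big)=Y_t+\Gamma_{t-h}(X^j_t)G_t+\nabla e_{t,t}(X^j_t).
\]
By \eqref{eq:sob}, the last term is $o(1)$ in $L^1(dt\otimes P)$.

If follower $j$ deviates to the zero strategy, then $(W^0,X^j)$ has the same law as under $\PP$. The density of this deviation has second moment at most $e^{R^2T}$. By Cauchy--Schwarz,
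\[
\int E[|\Gamma_{t-h}(X^j_t)|\wedge1]\,dt\ge\frac{e^{-R^2T}}T\Big(\int\EE[|\Gamma_{t-h}(X^j_t)|\wedge1]\,dt\Big)^2 .
\]
After the shift $t\mapsto t+h$, dominated convergence shows that the last integral tends to $\int_a^T\EE[|\Gamma_t(X^j_t)|\wedge1]dt$. This limit is positive, because under $\PP$ the variable $X^j_t$ is independent of $\Gamma$ and has a positive density. So \eqref{eq:anti} yields
\[
h^{-1/2}\int E|\alpha^{j,\rm s}_t-\alpha^*_t(X^j_t)|\,dt\ge2c_1-C\sqrt\lambda-o(1),
\]
where $c_1>0$ does not depend on $\lambda$. Choose $\lambda$ small and then $N$ large, so that the right side is at least $c_1$. By Cauchy--Schwarz, \eqref{eq:pinv} and conditional Jensen,
\[
c_1^2h\le C\int E\big[(1-p^j_t)|\alpha^{j,\rm s}_t-\alpha^*_t(X^j_t)|^2\big]dt\le CE\int_0^T|\alpha^j_t-\alpha^*_t(X^j_t)|^2dt .
\]

\emph{Step 3: the empirical measure.} There is $\phi\in C_c^\infty$, with $\|\phi\|_k\le1$, such that $\Sigma^\phi_r:=\la z_r,\nabla\phi^\top\Gamma_r\ra$ is not a.e.\ zero. Otherwise, using a countable dense subset of $\sH$, we could take each component of $\Upsilon_r$ as $\phi$ and obtain $\la z_r,|\Gamma_r|^2\ra=0$ a.e. This is impossible, since $z_r$ has full support for $r>0$.

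The Fokker--Planck equation for $z$, used twice, gives
\[
\la z_t,\phi\ra=\la z_{t-h},\phi\ra+\int_{t-h}^t\la z_{t-h},\cL\phi-\nabla u^*_r\cdot\nabla\phi\ra dr+O(h^2).
\]
Insert \eqref{eq:expand}, and note that $\mu^N_t$ is $\cO_t$-measurable. With $G_t:=\sqrt3\,h^{-3/2}\int_{t-h}^t(B^0_r-B^0_{t-h})dr$, we obtain
\[
h^{-3/2}\la\mu^N_t-z_t,\phi\ra=Y_t+3^{-1/2}\Sigma^\phi_{t-h}G_t+o(1)\qquad\text{in }L^1(dt\otimes P),
\]
for some $\cO_t$-measurable $Y_t$. The law of $\Sigma^\phi$ does not depend on $\ba$. So \eqref{eq:anti} gives the second bound, for small $\lambda$ and large $N$.
\end{proof}

\begin{remark}
No rate holds for all delay laws. Given $1\ge r_N\downarrow0$, choose $\pi$ such that $0<F(r_N)\le N^{-1/2}$ for large $N$. Then $h_N\ge r_N$ for those $N$, while the limiting game is unchanged.
\end{remark}

\subsection{Convergence of the empirical measure}

Define
\begin{equation}\label{eq:rho}
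\rho_N:=h_N+N^{-1/4}\Bigg(1+\sum_{i\ge0:\ 2^ih_N<T}\sqrt{\frac{2^ih_N}{F(2^ih_N)}}\Bigg).
\end{equation}
By \eqref{eq:hineq}, $\rho_N=O(\sqrt{h_N})$ as $N\to\infty$. For $F(h)\asymp h^q$, summing the geometric series gives the table in the introduction.

\begin{theorem}\label{thm:pop}
Under Assumption~\ref{ass:f}, for every $\pi$, $v_0$, $N$ and $\ba\in\cN_N(v_0)$,
\[
\sup_{t\le T}E\big[\bd(\mu^N_t,z_t)^2\big]^{1/2}\le C\rho_N .
\]
\end{theorem}

\begin{proof}
For random flows, put $\bd_2(\nu,\nu'):=\sup_t\|\bd(\nu_t,\nu'_t)\|_{L^2}$. Apply Lemma~\ref{lem:avg} with $\nu=\mu^N$, $\HH=\FF$, $\beta=\bar\beta$ and $\varphi=0$. With Proposition~\ref{prop:value}, this gives
\[
E\la\mu^N_\tau-m_\tau^{\bar\beta},\psi\ra\le CN^{-1/4}E\big[\|\psi\|_k^2\big]^{1/2}
\]
for every random $\psi$. Choose $\psi=\bd(\mu^N_\tau,m_\tau^{\bar\beta})\phi$, where $\phi$ is selected measurably to attain half of the supremum defining $\bd$. Then $\bd_2(\mu^N,m^{\bar\beta})\le CN^{-1/4}$.

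Next apply Lemma~\ref{lem:two} to consecutive filtrations $\HH^r$, with $r=0,h_N,2h_N,4h_N,\dots$, until $r\ge T$. The first step changes the flow by at most $Ch_N$ in $\bd_2$. By Proposition~\ref{prop:value}, the step from $r$ to $2r$ changes it by at most $C(rN^{-1/2}/F(r))^{1/2}$. Thus $m:=m^{\beta^0}$ satisfies $\bd_2(\mu^N,m)\le C\rho_N$.

Finally, let $\mathcal D:=E\int_0^T\la m_t,|\beta^0_t-\alpha^*_t|^2\ra dt$. Since $\alpha^*$ is Lipschitz in $x$, a synchronous coupling gives $\bd_2(m,z)\le C\sqrt{\mathcal D}$. For the filtration $\HH^0$, the feedback $\alpha^*$ is optimal in $\se[z]$ and $\beta^0$ is optimal in $\se[\mu^N]$. Adding the two instances of \eqref{eq:regret} and using Assumption~\ref{ass:f}, we get
\[
\tfrac12\mathcal D\le\lla m-z,\se[z]-\se[\mu^N]\rra\le\lla m-z,\se[m]-\se[\mu^N]\rra\le C\,\bd_2(m,z)\,\bd_2(m,\mu^N)\le C\sqrt{\mathcal D}\,\rho_N .
\]
Hence $\bd_2(m,z)\le C\rho_N$, and the triangle inequality finishes the proof.
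\end{proof}

\section{Approximate Stackelberg Equilibrium}\label{sec:stack}

\subsection{Approximate Nash equilibria for a fixed policy}

The usual construction, in which everyone plays the mean field feedback, is not available, because slow followers do not know $\alpha^*$. Instead, we look for a profile in which each follower makes one policy improvement step on a public feedback, using his own information. The following lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:fixed}
For every $N$ and $v_0$, there are a symmetric profile $\ba$ and a filtration $\cH_t\subset\sigma(\bX_{\le t})$ with the following properties under $P=P^{\ba}$. The quantity $\iota$ of Lemma~\ref{lem:avg}, for $\nu=\mu^N$ and $\tau=T$, is at most $N^{-1/2}$. If $\beta$ is the optimal feedback for $(\se[\mu^N],\HH)$ and $\theta^j_t:=\nabla w^\beta_t(X^j_t)$, then
\begin{equation}\label{eq:residual}
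E\int_0^T\big|\alpha^j_t+E[\theta^j_t|\G^j_t]\big|^2dt\le\frac CN,\qquad1\le j\le N .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{ass:f}, there is $\kappa_0=\kappa_0(n,T,L,R,\mu_0)$ such that, for every $\pi$, $v_0$ and $N$, the followers have a symmetric $\kappa_0N^{-1/2}$-Nash equilibrium.
\end{theorem}

\begin{proof}
Take $\ba,\HH,\beta$ from Lemma~\ref{lem:fixed}, and let $U:=\J^{\se[\mu^N]}(\beta)$. By \eqref{eq:verif},
\begin{equation}\label{eq:plus}
\bar J=U+\tfrac12D(\beta)+O(N^{-1/2}).
\end{equation}
Now let $\gamma^j$ be arbitrary strategies, and apply Lemma~\ref{lem:avg} to $w^\beta$ with $I=[a,b]$ and the filtration $\FF$. Then $\nabla v_t(X^j_t)=E[\theta^j_t|\F_t]$. The factor $\Lambda^j_t(\gamma^j_t-\beta_t(X^j_t))$ is $\G^j_t$-measurable. So we may replace $\nabla v_t(X^j_t)$ by $E[\theta^j_t|\G^j_t]$, and then by $-\alpha^j_t$ thanks to \eqref{eq:residual}. Completing the squares gives
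\begin{equation}\label{eq:dev}
\frac1N\sum_jJ^j(\gamma^j,\ba^{-j})=U+\frac1N\sum_jE\big[\Lambda^j_T(\log\Lambda^j_T-\Xi^j)\big]+O(N^{-1/2}),
\end{equation}
where $\Xi^j:=\frac12\int_0^T|\alpha^j_t-\beta_t(X^j_t)|^2dt\le2R^2T$.

For $\gamma^j=\alpha^j$, \eqref{eq:dev} says that $\bar J=U-\frac12D(\beta)+O(N^{-1/2})$. Comparing with \eqref{eq:plus}, we find $D(\beta)=O(N^{-1/2})$ and $\bar J=U+O(N^{-1/2})$. For general $\gamma^j$, the Gibbs variational inequality gives
\[
E\big[\Lambda^j_T(\log\Lambda^j_T-\Xi^j)\big]\ge-\log E\big[e^{\Xi^j}\big]\ge-CE[\Xi^j].
\]
Hence $\frac1N\sum_jJ^j(\gamma^j,\ba^{-j})\ge\bar J-CN^{-1/2}$. Given a deviation of one follower, take the $\gamma^j$ to be its images under relabelling. By symmetry all terms of this average are equal, and $\bar J=J^j(\ba)$ for each $j$.
\end{proof}

\subsection{The leader's problem}

\begin{theorem}\label{thm:leader}
Let Assumptions~\ref{ass:f} and \ref{ass:l} hold, and let $\kappa\ge\kappa_0$.
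\begin{enumerate}
\item[(i)] For every $\pi$ and $N$, we have $|V_N^\pm-V|\le C\rho_N$. If $u_0$ minimizes $J^0$, then $J^{0,N}(u_0,\ba)\le V_N^-+C\rho_N$ for every $\ba\in\cN_N(u_0)$.
\item[(ii)] Suppose that $F(h)\asymp h^q$ near zero, with $q>1$, so that $\rho_N\asymp h_N\asymp N^{-1/(2q+2)}$. In Example~\ref{ex}(b), let the leader have that single policy, with $f_0=0$ and $g_0(y,\mu)=-\sin y\int x\,\mu(dx)$. Then $V_N^\pm-V\asymp N^{-1/(2q+2)}$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The law of $W^0$ does not depend on $\ba$. So Theorem~\ref{thm:pop} and Assumption~\ref{ass:l} give $|J^{0,N}(v_0,\ba)-J^0(v_0)|\le C\rho_N$, uniformly in $v_0$ and $\ba\in\cN_N(v_0)$. These sets are nonempty by Theorem~\ref{thm:exist}, and both claims follow.

(ii) Let $\ba\in\cN_N(v_0)$. Here $\alpha^*_t=E[\theta|\F_t]$ and $\bar\beta_t=E[\theta|\bar\cH_t]$. Also, $\theta$ is independent of the $\xi^j$ and $W^j$. Therefore
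\[
J^{0,N}(v_0,\ba)-J^0(v_0)=\frac1N\sum_jE\int_0^T\theta(\alpha^*_t-\alpha^j_t)\,dt\ge E\int_0^T|\alpha^*_t-\bar\beta_t|^2dt-\sqrt{TD(\bar\beta)} .
\]
The last integral is at least $\frac12D(\alpha^*)-D(\bar\beta)$. By Theorem~\ref{thm:lower} and Proposition~\ref{prop:value}, the right side is at least $ch_N-CN^{-1/4}$. Since $q>1$, we have $N^{-1/4}=o(h_N)$. The upper bound is (i).
\end{proof}

\section{Conclusion and Future Works}\label{sec:concl}

For the monotone games considered here, the limit retains only the shortest delay. The rest of the delay law appears in the rate, through the equation $\EE[(a+h_N-\Delta)^+]=N^{-1/2}$.

Several questions remain open. Our bounds cover exact Nash equilibria, but we prove existence only with tolerance $O(N^{-1/2})$. For the empirical measure there is in general a gap between $h_N^{3/2}$ and $\rho_N$, and for the leader we prove sharpness only when $q>1$. When delays also enter the payoffs, Remark~\ref{rem:payoff} shows that a further condition is needed for the fast followers to reveal what the slow ones need. Finally, followers who control their volatility can communicate through quadratic variation, and our change of measure arguments do not apply to them.

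\appendix

\section{Proofs for Section~\ref{sec:est}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:proj}}

Write $v_{t_{i+1}}-v_{t_i}=A_i+M_i$, where $A_i:=E[w_{t_{i+1}}-w_{t_i}|\cH_{t_i}]$ and the $M_i$ are martingale differences in $\sH$. By \eqref{eq:sob} and \eqref{eq:wbound}, $\|A_i\|_\sH\le C(t_{i+1}-t_i)E[\Theta|\cH_{t_i}]$. So the conditional second moment of $\sum_i\|A_i\|_\sH$ is at most $CE[\Theta^2|\cH_t]$. The same then holds for $\sum_iM_i=v_{t_l}-v_t-\sum_iA_i$. Orthogonality of the $M_i$ gives \eqref{eq:qv}. To obtain \eqref{eq:lag}, apply \eqref{eq:qv} to the points $t,\,t+s,\,t+s+h,\,t+s+2h,\dots$ and integrate over $s\in[0,h)$. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}

Choose $Q\in C_c^\infty(\R^n)$ with $Q(p)=\frac12|p|^2$ for $|p|\le(1+T)L$, and consider
\begin{equation}\label{eq:mild}
u_t=E\Big[e^{(T-t)\cL}\mathsf g+\int_t^Te^{(r-t)\cL}\big(\mathsf f_r-Q(\nabla u_r)\big)dr\Big|\cH_t\Big].
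\end{equation}
The kernel $(r-t)^{-1/2}$ is integrable. So the induced map on $\nabla u$ is a contraction for the norm $\sup_{t,\omega}e^{-\lambda(T-t)}\|\nabla u_t\|_\infty$ when $\lambda$ is large. Suppose that the derivatives of the Picard iterates of orders $1,\dots,i$ are bounded, where $i\le k$. Then $\|\nabla^iQ(\nabla u)\|_\infty\le C(1+\|\nabla^{i+1}u\|_\infty)$, and the same weighted estimate bounds the derivatives of order $i+1$. Thus \eqref{eq:mild} has a solution with $\|u_t\|_{k+1}\le C(n,T,L)$.

If $\beta$ is $\HH$-adapted and $w$ solves \eqref{eq:pde} with $\tau=T$, the tower property shows that $v_t=E[w_t|\cH_t]$ solves
\begin{equation}\label{eq:linmild}
v_t=E\Big[e^{(T-t)\cL}\psi+\int_t^Te^{(r-t)\cL}(\beta_r\cdot\nabla v_r+\varphi_r)\,dr\Big|\cH_t\Big].
\end{equation}
By the same contraction, it is the only solution with bounded gradient. For a unit vector $e$, the derivative $\partial_eu$ solves \eqref{eq:linmild} with drift $-\nabla Q(\nabla u)$ and data $(\partial_e\mathsf f,\partial_e\mathsf g)$. The representation of $w$ therefore gives $|\nabla u|\le(1+T)L$. With $\beta:=-\nabla u$, we now have $-Q(\nabla u)=\beta\cdot\nabla u+\frac12|\beta|^2$. Uniqueness for \eqref{eq:linmild} gives $u_t=E[w^\beta_t|\cH_t]$, so $\beta$ is optimal. The bound on $\nabla w^\beta$ follows from \eqref{eq:wbound}.

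The difference $w^{\beta'}-w^\beta$ solves \eqref{eq:pde} with drift $\beta'$, zero terminal value and source
\[
\tfrac12|\beta'-\beta|^2+(\beta'-\beta)\cdot(\beta+\nabla w^\beta).
\]
Both $m_r^{\beta';t,x}$ and $\beta'_r-\beta_r$ are $\cH_r$-measurable, and $E[\beta_r+\nabla w^\beta_r|\cH_r]=0$. This proves \eqref{eq:regretx}, and hence \eqref{eq:regret}. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

Let $u,u'$ be the fields associated with $\beta,\beta'$, and put $\zeta_t:=u'_t-E[u_t|\cH'_t]$. Then
\[
\nabla\zeta_t=E[\beta_t-\beta'_t|\cH'_t],\qquad E\la\mu_0,\zeta_0\ra=U'-U .
\]
Let $\varrho$ solve \eqref{eq:pde} on $[0,T]$ with drift $\beta'$, source $\frac12|\beta-\beta'|^2$ and zero terminal value. By \eqref{eq:regretx}, $\zeta_t=E[\varrho_t|\cH'_t]\ge0$.

\emph{Step 1: $\zeta\le Ch$.} The feedback $\tilde\beta_r:=\beta_{(r-h)^+}$ is $\HH'$-adapted. So $u'_t\le E[w_t^{\tilde\beta}|\cH'_t]$, and \eqref{eq:regretx} for $\HH$ gives
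\[
\zeta_t(x)\le\tfrac12E\Big[\int_t^T\la m_r^{\tilde\beta;t,x},|\nabla u_r-\nabla u_{(r-h)^+}|^2\ra dr\Big|\cH'_t\Big].
\]
The times $r\le t+h$ contribute at most $Ch$. For the other times, apply \eqref{eq:sob} and \eqref{eq:lag} to $w^\beta_r(x+\cdot)-w^\beta_r(x)$. This field satisfies \eqref{eq:wbound} with a constant $\Theta$ that does not depend on $x$, and $\la m_r^{\tilde\beta;t,x},\varpi(\cdot-x)^2\ra\le C$. Hence $\zeta\le Ch$, and in particular $0\le U'-U\le Ch$.

\emph{Step 2: an energy estimate.} We claim that
\begin{equation}\label{eq:energy}
E\int_0^T\la m_t^{\beta'},|\nabla\zeta_t|^2\ra dt\le Ch(U'-U).
\end{equation}
On a product space, let $dY=\beta'_t(Y)dt+d\widetilde W$ with $Y_0\sim\mu_0$, and put $\widetilde\cH_t:=\cH'_t\vee\sigma(Y_0,\widetilde W_{\le t})$. Define
\[
\chi_t:=\tfrac12|\beta_t-\beta'_t|^2(Y_t),\qquad\bar\chi_t:=E[\chi_t|\widetilde\cH_t],\qquad M_t:=\int_0^t\nabla\zeta_r(Y_r)\cdot d\widetilde W_r .
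\]
For fixed $\omega$, the process $M$ is a martingale, and It\^o's formula gives
\[
\int_t^T\chi_r\,dr=\varrho_t(Y_t)+\int_t^T\nabla\varrho_r(Y_r)\cdot d\widetilde W_r .
\]
Since $E[\nabla\varrho_t(Y_t)|\widetilde\cH_t]=\nabla\zeta_t(Y_t)$ and $M$ is $(\widetilde\cH_t)$-adapted,
\[
E[M_T^2]=E\Big[M_T\int_0^T\chi_tdt\Big]=E\int_0^TM_t\chi_t\,dt=E\int_0^TM_t\bar\chi_t\,dt=E\Big[M_T\int_0^T\bar\chi_tdt\Big].
\]
Also $E[\int_t^T\bar\chi_rdr|\widetilde\cH_t]=\zeta_t(Y_t)$. By Cauchy--Schwarz, Step 1 and \eqref{eq:regret},
\[
E[M_T^2]\le E\Big(\int_0^T\bar\chi_tdt\Big)^2=2E\int_0^T\bar\chi_t\,\zeta_t(Y_t)\,dt\le Ch(U'-U).
\]
This is \eqref{eq:energy}.

\emph{Step 3: duality.} Let $w$ solve \eqref{eq:pde} with drift $\beta$, $\varphi=0$ and a random $\psi$ with $\Theta\in L^2$. Put $v_t:=E[w_t|\cH_t]$, and note that $v_{(t-h)^+}$ is $\cH'_t$-measurable. Differentiating $\la m_t^{\beta'},w_t\ra$ in time and conditioning gives
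\begin{align*}
E\la m_\tau^\beta-m_\tau^{\beta'},\psi\ra&=E\int_0^\tau\la m_t^{\beta'},(\beta_t-\beta'_t)\cdot\nabla v_t\ra dt\\
&=E\int_0^\tau\big\la m_t^{\beta'},(\beta_t-\beta'_t)\cdot\nabla(v_t-v_{(t-h)^+})+\nabla\zeta_t\cdot\nabla v_{(t-h)^+}\big\ra dt .
\end{align*}
By \eqref{eq:regret}, \eqref{eq:lag} and \eqref{eq:energy}, this is at most $C\sqrt{h(U'-U)}\,\|\Theta\|_{L^2}$. The supremum defining $\bd$ can be taken over a fixed countable set. So we can select $\phi$ measurably to attain half of it, and take $\psi=\bd(m_\tau^\beta,m_\tau^{\beta'})\phi$. \qed

\subsection{Proof of Proposition~\ref{prop:limit}}

We use a variational inequality, in the spirit of \cite{FG}. The Hartman--Stampacchia theorem \cite[Chapter III, Theorem 1.4]{KS} states the following. Let $\mathcal C$ be a nonempty closed bounded convex subset of a Hilbert space, and let $\mathcal A$ be a continuous monotone map from $\mathcal C$ into that space. Then some $\Lambda\in\mathcal C$ satisfies $(\mathcal A\Lambda,\Lambda'-\Lambda)\ge0$ for all $\Lambda'\in\mathcal C$.

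Work with one follower, $X=\xi+B$, and the filtration $\sigma(X_{\le t},B^0_{\le t})$. Let $\mathcal C\subset L^2(\PP)$ be the set of densities $\mathcal E(\int\alpha\cdot dB)_T$ with $|\alpha|\le R$. These are the variables $1+\int_0^T\eta\cdot dB$ with $|\eta_t|\le R(1+\int_0^t\eta\cdot dB)$, so $\mathcal C$ is convex, closed and bounded. The flow $z^\Lambda_t:=\EE[\Lambda\delta_{X_t}|W^0]$ is adapted to $B^0$ and affine in $\Lambda$. Put
\[
\mathcal A\Lambda:=\log\Lambda+\int_0^Tf(X_t,z^\Lambda_t,x_0(t))\,dt+g(X_T,z^\Lambda_T,x_0(T)).
\]
This map is monotone by Assumption~\ref{ass:f}. It is continuous by the Lipschitz bound there and because $\log\Lambda$ is bounded in $L^4$. Let $\Lambda$ solve the variational inequality, and put $z:=z^\Lambda$. The effort cost of a density $\Lambda'$ is $\EE[\Lambda'\log\Lambda']\ge\EE[\Lambda'\log\Lambda]$. So $\Lambda$ is an optimal response to $z$, which proves existence.

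Let $z$ be any solution, and let $\alpha^*$ be the optimal feedback for $\se[z]$ and the filtration of $B^0$. Apply It\^o's formula to $w_t^{\alpha^*}(X_t)$ conditionally on $W^0$, and use the analogue of \eqref{eq:immersion}. This shows that the cost of any strategy $\alpha$ is
\[
\J^{\se[z]}(\alpha^*)+\tfrac12E^\alpha\int_0^T|\alpha_t-\alpha^*_t(X_t)|^2dt .
\]
So the optimal strategy is $\alpha^*_t(X_t)$, and $z=m^{\alpha^*}$. If $z'$ is another solution, the left sides of the two instances of \eqref{eq:regret} add up to $-\lla z-z',\se[z]-\se[z']\rra\le0$. The feedbacks therefore coincide, and $z=z'$.

For (i), take left derivatives in
\[
\la z_t,\phi\ra=\la\mu_0,\phi\ra+\int_0^t\la z_r,\cL\phi-\nabla u^*_r\cdot\nabla\phi\ra dr .
\]
For a.e.\ $t$, this shows that $\la z_t,\nabla u^*_t\cdot\nabla\phi\ra$ is $\F^z_t$-measurable for all $\phi$ in a countable dense subset of $\sH$. Hence $\hat u:=u^*_t-E[u^*_t|\F^z_t]$ satisfies, almost surely, $\la z_t,\nabla\hat u\cdot\nabla\phi\ra=0$ for all $\phi\in\sH$. Take $\phi=\hat u$. Since $z_t$ has full support, $\nabla\hat u=0$.

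For (ii), put $\dot u_t:=E[\partial_tw_t^{\alpha^*}|B^0_{\le t}]$. Then $u^*-\int\dot u\,dt$ is a bounded $\sH$-valued martingale, and the martingale representation theorem applies. \qed

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:B}

Fix $N$, and put $\eta:=T/N^2$ and $t_l:=l\eta$. Let $\hat\Delta_j$ be $\Delta_j$ rounded up to a multiple of $\eta$. We call \emph{blocks} the variables $\xi^j$ and the increment paths of each $B^j$ and of $W^0$ on the intervals $[t_l,t_{l+1}]$. They are independent under $\PP$. For each block, take an increasing sequence of finite partitions that generates its $\sigma$-field, using the same partitions for all followers. Let $M$ be the index in this sequence.

Let $\hat\F$ be generated by all quantized blocks and all $\hat\Delta_j$. Let $\cH_{t_l}$ be generated by the followers' quantized blocks up to time $t_l$, and put $\cH_t:=\cH_{t_l}$ on $[t_l,t_{l+1})$. Let $\hat\G^j_l$ be generated by $\cH_{t_l}$, by $\hat\Delta_j$, and by the quantized blocks of $W^0$ up to time $(t_l-\hat\Delta_j)^+$. Null atoms are discarded.

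\emph{Step 1: a fixed point.} Consider the symmetric profiles in which $\alpha^j$ is constant and $\hat\G^j_l$-measurable on each $[t_l,t_{l+1})$. They form a compact convex set of finite dimension. Given such a profile, construct $\beta$ and $\theta^j$ under $P^{\ba}$. Map $\ba$ to the profile with values $-E^{\ba}[\theta^j_{t_l}|\hat\G^j_l]$. This profile is symmetric and bounded by $R_0\le R$.

The map is continuous. Indeed, $P^{\ba}$ is continuous in total variation, so conditional expectations on finite $\sigma$-fields vary continuously as operators on $L^\infty$. The contraction in \eqref{eq:mild} is uniform, so $\beta$ is continuous in the supremum norm. By Duhamel's formula, so is $\nabla w^\beta$. Brouwer's theorem gives a profile with
\[
\alpha^j_t=-E[\theta^j_{t_l}|\hat\G^j_l],\qquad t\in[t_l,t_{l+1}).
\]

\emph{Step 2: removing the quantization.} Here $o(1)$ refers to $M\to\infty$ with $N$ fixed. The density
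\[
Z:=\frac{dP}{d\PP}=\exp\sum_{j,l}\Big(\alpha^j_{t_l}\cdot(B^j_{t_{l+1}}-B^j_{t_l})-\frac\eta2|\alpha^j_{t_l}|^2\Big)
\]
is bounded in every $L^p(\PP)$, uniformly in $M$. Martingale convergence under $\PP$ therefore gives $\iota=o(1)$. The $\alpha^j_{t_l}$ are bounded and $\hat\F$-measurable, so martingale convergence for the increments of $B^j$ also gives $\EE|Z-\hat Z|=o(1)$, where $\hat Z:=\EE[Z|\hat\F]$. Put $\hat P:=\hat Z\cdot\PP$.

Let $\hat w$ be defined as $w^\beta$, with $(\mathsf f,\mathsf g)=\se[\mu^N]$ replaced by $(\hat{\mathsf f},\hat{\mathsf g}):=\EE[(\mathsf f,\mathsf g)|\hat\F]$. The flow of $dY=\beta\,dt+d\widetilde W$ has a bounded derivative in the starting point. So differentiating the representation of $w$ gives
\[
|\nabla w^\beta_t-\nabla\hat w_t|(x)\le C\varpi(x)\Big(\int_0^T\|\mathsf f_r-\hat{\mathsf f}_r\|_\sH\,dr+\|\mathsf g-\hat{\mathsf g}\|_\sH\Big).
\]
Hence the bounded $\hat\F$-measurable variable $\hat\theta:=\nabla\hat w_{t_l}(\EE[X^j_{t_l}|\hat\F])$ satisfies $E|\theta^j_{t_l}-\hat\theta|^2=o(1)$.

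Let $\check\G^j_l:=\sigma(\Delta_j,\bX_{\le t_l},W^0_{\le(t_l-\hat\Delta_j)^+})$, which contains $\hat\G^j_l$. By independence of the blocks, $\EE[\,\cdot\,|\check\G^j_l]$ maps $\hat\F$-measurable variables to $\hat\G^j_l$-measurable ones. By Bayes' formula, $\hat\theta$ therefore has the same conditional expectation under $\hat P$ given either $\sigma$-field. The quantity
\[
E\big|E[\theta^j_{t_l}|\check\G^j_l]-E[\theta^j_{t_l}|\hat\G^j_l]\big|^2
\]
is a difference of two minimal mean square prediction errors of a bounded variable. It changes by $o(1)$ when $(P,\theta^j_{t_l})$ is replaced by $(\hat P,\hat\theta)$, and it then vanishes. We fix $M$ so large that it is at most $1/N$ for all $j$ and $l$, and that $\iota\le N^{-1/2}$.

\emph{Step 3: removing the time grid.} It remains to show that, with $l=l(t)$ defined by $t\in[t_l,t_{l+1})$,
\[
\int_0^TE\big|E[\theta^j_t|\G^j_t]-E[\theta^j_{t_l}|\check\G^j_l]\big|^2dt\le\frac CN .
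\]
By \eqref{eq:wbound}, $E|\theta^j_t-\theta^j_r|^2\le C|t-r|$. Split $[0,T]$ into $N$ equal intervals. On each of them, replace $\theta^j_t$ and $\theta^j_{t_l}$ by the value $\theta'$ at the left endpoint. The total cost is at most $C/N$.

The function $\Pi(t):=E|E[\theta'|\G^j_{t\vee0}]|^2$ is nondecreasing, with values in $[0,R^2]$. Since $\G^j_{(t-2\eta)^+}\subset\check\G^j_l\subset\G^j_t$,
\[
E\big|E[\theta'|\G^j_t]-E[\theta'|\check\G^j_l]\big|^2\le\Pi(t)-\Pi(t-2\eta).
\]
The right side has integral at most $2\eta R^2$. Summing over the $N$ intervals gives $2TR^2/N$, which proves \eqref{eq:residual}. \qed

\end{document}
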